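# How Learning with Correction Queries Depends on Spelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learnability from text or with membership queries does not depend on the way strings are written. Learnability with correction queries does, and we determine how. We show that a spelling makes learnable all the classes that a second spelling does if and only if its teacher can simulate the second teacher on every language. It follows that the permutations preserving *CorQ* are exactly the computable ones that are effectively continuous, in both directions, with respect to common prefixes. We also characterize the classes that are learnable in some spelling. In particular, a class of infinite languages is learnable with correction queries in every spelling if and only if it is learnable with membership queries, and in some spelling if and only if it is learnable in the limit from text. Lengthening the strings by any computable unbounded amount suffices for this, while a bounded amount does not.

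**Keywords:** correction query, query learning, Gold-style learning, encoding.

## 1 Introduction

In Gold's model [1], a learner reads examples of an unknown language and has to converge to a description of it. Angluin [2] characterized the classes learnable in this way by means of finite tell-tales. In her query model [3], the learner questions a teacher and is allowed only one conjecture. Lange and Zilles [4,5] connected the two settings. Among other things, they proved that conservative learning from text has the same power as superset queries drawn from a freely chosen indexable family.

Correction queries (CQs) are due to Becerra-Bonache, Dediu and Tîrnăucă [6]. The learner submits a string, and the teacher either completes it to a member of the target or reports that this is impossible. Tîrnăucă and Kobayashi [7] characterized the collection $CorQ^{(A)}$ of classes learnable with CQs from a computable teacher. They obtained the strict inclusions $MemQ\subset CorQ$ and $CorQ^{(A)}\subset ConsvTxt$, and continued the study in [8].

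The models at the two ends of these inclusions treat strings as mere names, while a correction depends on which strings begin in the same way. The class separating $CorQ^{(A)}$ from $ConsvTxt$ in [7] shows that this matters. It consists of sets of numbers written in unary. We shall see that it remains unlearnable in every integer base, but becomes learnable in the factorial number system. So we ask: *how does the power of corrections depend on the spelling?*

To our knowledge, this question has not been considered. Earlier work keeps the strings and changes the kind of correction [9], or changes the distance by which the teacher selects a nearby example [10,11]. In the latter setting, refining the distance is known to be a sufficient condition for preserving learnability [11, Proposition 2]. For spellings we obtain a condition that is also necessary. Short annotations of strings are studied in [12], but those depend on the target language. A spelling is the same for all targets, so it is of no help to a learner from text.

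Section 2 contains the definitions. In Section 3 we characterize when one spelling is at least as good as another, find the symmetries of $CorQ$, and compare numeration bases. In Section 4 we describe the classes learnable in every spelling and in some spelling, and we bound the cost of a good spelling. Section 5 lists open questions.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $w_1\prec w_2\prec\cdots$ the strings of $\Sigma^*$ in lex-length order. We write $L[n]$ for the set of strings of $L$ of length at most $n$. Finite sets are always given as explicit lists.

An *indexable class* is a sequence $\mathcal C=(L_i)_{i\ge1}$ of languages with uniformly decidable membership. Target languages are non-empty. A *hypothesis space* for $\mathcal C$ is an indexable class $\mathcal H=(H_k)_{k\ge1}$ in which every $L_i$ occurs. Unless we say otherwise, $\mathcal H=\mathcal C$, as in [7].

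### 2.1 Query Learning

A query learner must halt on each target $L\in\mathcal C$ and output some $k$ with $H_k=L$. A *membership query* (MQ) asks whether $u\in L$. A *correction query* $u$ is answered by the $\prec$-least $v$ with $uv\in L$, or by the symbol $\theta$ if there is none. The corresponding collections of learnable classes are $MemQ$ and $CorQ$.

A class has *property* $(A)$ if the answer to a CQ $u$ about $L_i$ is computable from $i$ and $u$. The classes in $CorQ$ with this property form $CorQ^{(A)}$.

### 2.2 Gold-Style Learning

A *text* for $L$ is a sequence whose range is $L$. A class is in $LimTxt$ if some machine converges to an index of the target on every text for every language of the class. A machine is *conservative* if it abandons a conjecture only after seeing a string outside it. As in [4,5], $ConsvTxt$ denotes the classes learnable by a conservative machine with respect to some hypothesis space.

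A *tell-tale* of $L_i$ is a finite set $T\subseteq L_i$ such that no $L_j$ satisfies $T\subseteq L_j\subsetneq L_i$. Angluin [2] proved that $\mathcal C\in LimTxt$ if and only if a tell-tale of $L_i$ can be enumerated uniformly in $i$.

A *set-driven learner* for $\mathcal C$ is a total computable function $G$ on finite sets. The value $G(S)$ is either an index of $\mathcal H$ or the symbol $*$, which conjectures $S$ itself. Each $L\in\mathcal C$ must have a *locking set*. This is a finite $T\subseteq L$ such that $G$ is constant, and conjectures $L$, on the finite sets $S$ with $T\subseteq S\subseteq L$. Apart from the symbol $*$, this is the usual notion [13], stated in the form given by the locking lemma [14].

### 2.3 Spellings

**Definition 1.** *A spelling is a computable injection $h:\Sigma^*\to\Gamma^*$ with decidable range, where $\Gamma$ is a finite alphabet. An $h$-learner for $\mathcal C$ identifies each $L\in\mathcal C$ by asking CQs about $h(L)$.*

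We write $\mathcal C\in CorQ_h$ if $\mathcal C$ has an $h$-learner, that is, if $h(\mathcal C)=(h(L_i))_{i\ge1}$ is in $CorQ$. We write $\mathcal C\in CorQ_h^+$ if it has an $h$-learner with respect to some hypothesis space. Examples, MQs and hypotheses can be translated through $h$ in both directions. Hence spelling has no effect on $MemQ$, $ConsvTxt$ or $LimTxt$.

A set $V\subseteq\Gamma^*$ is *reverse definite* if $V=F\cup U\Gamma^*$ with $F$ and $U$ finite. Equivalently, there is an $m$ such that, for strings of length at least $m$, membership in $V$ depends only on the first $m$ letters.

**Definition 2.** *An $h$-block is a set $h^{-1}(F\cup U\Gamma^*)$, presented by the finite sets $F$ and $U$.*

The $h$-blocks are uniformly decidable, include the finite sets, and are closed under Boolean operations, all effectively. Their emptiness need not be decidable.

**Lemma 1.** *CQs about $h(L)$ and queries "$L\subseteq X$?" for $h$-blocks $X$ simulate each other, by algorithms independent of $L$.*

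*Proof.* Write the complement of $X$ as $h^{-1}(F\cup U\Gamma^*)$. Then $L\subseteq X$ if and only if no string of $F$ receives the answer $\lambda$ and every string of $U$ receives $\theta$.

Conversely, one block query decides whether $h(L)$ meets a given reverse definite set. To answer a CQ $u$, test $u\Gamma^*$. If it meets $h(L)$, test the sets $\{uv\}$ in increasing order of $v$. □

In particular, an $h$-learner can ask MQs. It can also run the following *finiteness test*: ask whether $L\subseteq\Sigma^*[n]$ for $n=0,1,\dots$, and list $L$ after the first positive answer. The test halts exactly when $L$ is finite.

The next lemma restates the construction of tell-tale triples in [7, Proposition 2].

**Lemma 2.** *Suppose that $M$ halts when its CQs are answered according to $h(L)$, where $L$ is any language. From the dialogue one can compute a finite set $T$ and an $h$-block $X$ such that $T\subseteq L\subseteq X$, and $M$ has the same run on every $L'$ with $T\subseteq L'\subseteq X$.*

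*Proof.* For a query $u$ with answer $v$, put $N(u,v)=u\Gamma^*$ if $v=\theta$, and $N(u,v)=\{uv'\mid v'\prec v\}$ otherwise. Let $T$ consist of the strings $h^{-1}(uv)$ with $v\neq\theta$. Let $X$ consist of the $x$ for which $h(x)$ lies in none of the sets $N(u,v)$. A language $L'$ produces the same answers exactly when $T\subseteq L'\subseteq X$. □

If $M$ learns both $L$ and $L\cup\{x\}$, where $x\notin L$, it follows that $x\notin X$. Note also that the run of $M$ on a finite set can be simulated without a teacher.

## 3 Characterization of the Inclusion $CorQ_g\subseteq CorQ_h$

An inclusion between two models only promises a separate learner for each class. We show that for spellings it always comes from a single simulation, which works even on non-recursive languages.

**Theorem 1.** *For spellings $g$ and $h$ of $\Sigma^*$, the following are equivalent.*

1. *$CorQ_g\subseteq CorQ_h$.*
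2. *$CorQ^+_g\subseteq CorQ^+_h$.*
3. *Given a $g$-block $Y$, one can effectively enumerate $h$-blocks that are all contained in $Y$, and of which at least one equals $Y$.*
4. *There is an algorithm which, for every language $L$, answers CQs about $g(L)$ by asking CQs about $h(L)$.*

Condition 4 clearly implies conditions 1 and 2. The two propositions below supply the remaining implications.

**Proposition 1 (Sufficient condition).** *Condition 3 implies condition 4.*

*Proof.* By Lemma 1, it is enough to decide whether $L\subseteq Y$ for a $g$-block $Y$, using queries about $h$-blocks. We search in parallel for a string in $L\setminus Y$ and for an enumerated block $X$ with $L\subseteq X$. The first search succeeds exactly when $L\not\subseteq Y$, and the second exactly when $L\subseteq Y$. □

**Proposition 2 (Necessary condition).** *For each spelling $g$ there is a class $\mathcal D_g\in CorQ_g$ such that condition 3 holds for every $h$ with $\mathcal D_g\in CorQ_h^+$.*

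*Proof.* Let $Y_1,Y_2,\dots$ be an effective list of all presentations of $g$-blocks. Put
$$I_m=\{w_1,\dots,w_m\},\qquad Y'_m=(Y_m\setminus I_m)\cup\{w_m\}.$$
For each $m$, the class $\mathcal D_g$ contains $Y'_m$ and all finite sets that have least element $w_m$ and are not contained in $Y'_m$. The former languages are indexed by $m$, and the latter by their lists.

A $g$-learner finds the least element $w_m$ of the target $L$ and asks whether $L\subseteq Y'_m$. If so, then $L=Y'_m$. If not, then $L$ is finite and the finiteness test identifies it. Thus $\mathcal D_g\in CorQ_g$.

Now let $M$ be an $h$-learner for $\mathcal D_g$, with any hypothesis space. We cannot simply run $M$ on $Y'_m$, because the teacher for $h(Y'_m)$ need not be computable. Instead we run it on finite sets, most of which lie outside the class, and we ignore its conjectures.

**Algorithm 1.** Enumerating $h$-blocks inside $Y_m$

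```
1: enumerate all finite subsets of Y_m
2: in parallel, run M on every finite S with w_m ∈ S ⊆ Y'_m
3: whenever the run on some S halts do
4:    compute T and X by Lemma 2, and add w_m to T
5:    if T ≠ S then enumerate (X \ I_m) ∪ (Y_m ∩ I_m)
```

We first show that every enumerated block is contained in $Y_m$. Suppose that a block from line 5 contains some $x\notin Y_m$. Then $x\in X\setminus I_m$ and $x\notin Y'_m$. The sets $T\cup\{x\}$ and $S\cup\{x\}$ have least element $w_m$ and are not contained in $Y'_m$, so both belong to $\mathcal D_g$. They are distinct, since $T\subsetneq S$ and $x\notin S$. But both lie between $T$ and $X$, so $M$ gives the same output on them. This is a contradiction.

It remains to show that $Y_m$ is enumerated. If it is finite, this happens in line 1. Otherwise, apply Lemma 2 to the halting run on $Y'_m$ and add $w_m$ to $T$, so that $T\subseteq Y'_m\subseteq X$. Choose a finite $S$ with $T\subsetneq S\subseteq Y'_m$. The run on $S$ has the same dialogue, and therefore yields the same $T$ and $X$. Line 5 then enumerates a block that contains $Y_m$, and hence equals it. □

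### 3.1 The Symmetries of *CorQ*

Every computable permutation of $\Sigma^*$ preserves $MemQ$ and $LimTxt$. We now determine the permutations that preserve $CorQ$.

Call a map *effectively continuous* if there is a computable function $m$ such that any two strings with a common prefix of length $m(n)$ have images with a common prefix of length $n$.

**Theorem 2.** *For an arbitrary permutation $\pi$ of $\Sigma^*$, the following are equivalent.*

1. *For all $\mathcal C$, we have $\mathcal C\in CorQ$ if and only if $\pi(\mathcal C)\in CorQ$.*
2. *The same holds for $CorQ^{(A)}$.*
3. *$\pi$ is computable, and both $\pi$ and $\pi^{-1}$ are effectively continuous.*

*Proof.* We claim that, for computable $\pi$, the map $\pi^{-1}$ is effectively continuous if and only if a reverse definite presentation of $\pi(u\Sigma^*)$ can be computed from $u$.

Given the function $m$, membership in $\pi(u\Sigma^*)$ depends only on the first $m(|u|)$ letters, which yields the presentation. Conversely, take $m(n)$ so large that $m(n)$ letters decide membership in $\pi(u\Sigma^*)$ for all $u$ of length $n$, and that $m(n)>|\pi(x)|$ whenever $|x|<n$. Two strings with a common prefix of length $m(n)$ then lie in the same set $\pi(u\Sigma^*)$ with $|u|=n$. This proves the claim.

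Assume condition 3. By the claim, every block of the identity spelling $id$ is effectively a $\pi$-block and a $\pi^{-1}$-block. By Proposition 1, the teachers for $L$ and $\pi(L)$ simulate each other. So both learnability and property $(A)$ transfer in both directions.

Now assume condition 1 or 2. The class of the pairs $\{w_n,w_{n+1}\}$ is in $CorQ^{(A)}$, so its image is indexable. We can therefore enumerate the pairs $\{\pi(w_n),\pi(w_{n+1})\}$. They form a path, and by following it from $\pi(w_1)$ we compute $\pi$.

The languages of $\mathcal D_{id}$ are effectively regular, so $\mathcal D_{id}\in CorQ^{(A)}$ and hence $\mathcal D_{id}\in CorQ_\pi$. Apply Proposition 2 to $u\Sigma^*$ and to its complement. Wait until blocks $\pi^{-1}(V)\subseteq u\Sigma^*$ and $\pi^{-1}(V')\subseteq\Sigma^*\setminus u\Sigma^*$ appear with $V\cup V'=\Sigma^*$. This equality is decidable, and such blocks do appear because $\pi$ is onto. Then $\pi(u\Sigma^*)=V$, and by the claim $\pi^{-1}$ is effectively continuous. The assumption is symmetric in $\pi$ and $\pi^{-1}$, so $\pi$ is effectively continuous too. □

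Continuity alone is not enough. Let $\pi$ exchange $0^e100^s$ and $0^e110^s$ whenever the $e$-th Turing machine halts after exactly $s$ steps, and let it fix all other strings. This computable involution changes each set $u\Sigma^*$ in only finitely many places. So it preserves the reverse definite sets, and with them the existence of the tell-tale triples of [7].

However, if machine $e$ halts after exactly $s$ steps, the images of $x=0^e100^s$ and $x0$ differ at position $e+2$. This forces $m(e+2)>s$, so $m$ cannot be computable. Hence $\pi$ does not preserve $CorQ$.

### 3.2 Numeration Systems

Identify $a^n$ with the number $n$. For $b\ge2$, let $msd_b$ and $lsd_b$ spell numbers in base $b$, starting with the most and the least significant digit, respectively. Theorem 1 gives the following analogue of Cobham's theorem on base dependence [15].

**Corollary 1.** *We have $CorQ_{msd_b}\subseteq CorQ_{msd_c}$ if and only if $c$ is a power of $b$. We have $CorQ_{lsd_b}\subseteq CorQ_{lsd_c}$ if and only if every prime factor of $b$ divides $c$.*

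*Proof.* If $c$ is a power of $b$, the first $r$ digits in base $c$ determine the first $r$ digits in base $b$. So every $msd_b$-block is effectively an $msd_c$-block.

Conversely, let $c$ have $r$ digits in base $b$, and let $Y$ be the set of numbers whose expansion in base $b$ begins with a one followed by $r$ zeros. If $Y$ is an $msd_c$-block, then $n\in Y$ implies $cn\in Y$ for all large $n$. Taking $n=b^j$ gives $c=b^{r-1}$.

The $lsd_b$-blocks are, effectively, the finite variants of unions of residue classes modulo a power of $b$. If every prime factor of $b$ divides $c$, then each power of $b$ divides a power of $c$, and the inclusion follows. Conversely, if the multiples of $b$ form an $lsd_c$-block, then they have some $c^k$ as an eventual period, so $b$ divides $c^k$. □

With the customary order of digits, octal and hexadecimal are thus incomparable, and both are strictly stronger than binary.

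**Example 1.** The class in [7, Section 4.2] consists of the sets $R_P$, where $P$ is a finite non-empty set of primes and $R_P$ contains their positive multiples.

Fix a base $b$, either order of digits, and a prime $p\nmid b$. Every infinite block contains arbitrarily long intervals, or almost all of a residue class modulo some $b^k$. In both cases it meets $R_{\{p\}}$. So the block $X\supseteq R_{\{p\}}$ of Lemma 2 would be cofinite, and would contain $R_{\{p,q\}}$ for large primes $q$. Hence the class is not learnable in this spelling.

Now write $n=\sum_{j=1}^k d_j\,j!$ with $0\le d_j\le j$ and $d_k\ne0$, and spell it as $1^{d_1}0\cdots1^{d_k}0$. The first $j$ digits correspond to the residue of $n$ modulo $(j+1)!$. The blocks are therefore, effectively, the ultimately periodic sets, and property $(A)$ holds. A learner searches for $P$ with $P\subseteq L\subseteq R_P$, which forces $L=R_P$. In this spelling the class belongs to $CorQ^{(A)}$.

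## 4 Relations to Other Learning Models

### 4.1 Classes Learnable in Every Spelling

The blocks of the unary spelling $w_n\mapsto a^n$ are effectively the finite and the cofinite sets. By Theorem 1, a class is learnable in every spelling if and only if it is learnable in this one. For infinite languages we can say more.

**Theorem 3.** *For an indexable class $\mathcal C$ of infinite languages, the following are equivalent.*

1. *$\mathcal C\in MemQ$.*
2. *$\mathcal C\in CorQ_h$ for every spelling $h$.*
3. *$\mathcal C\in CorQ_\pi$ for every computable length-preserving permutation $\pi$.*

*Proof.* Only the implication from 3 to 1 needs an argument. Fix a letter $a$ and go through all pairs $(i,u)$. For each pair, find a string $x\in L_i$ that is longer than $u$ and longer than all strings chosen before. Let $\pi$ exchange $x$ and $ua^{|x|-|u|}$, and let it fix all strings that are never exchanged.

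The chosen lengths increase, so $\pi$ is a computable length-preserving permutation. No CQ about any $\pi(L_i)$ is answered by $\theta$. Each answer can therefore be found by a terminating search with MQs. □

### 4.2 Classes Learnable in Some Spelling

Fix a computable, non-decreasing and unbounded function $t:\mathbb N\to\mathbb N$. Let $\Gamma=\Sigma$, with a letter added if $\Sigma$ has only one, and call two of its letters $0$ and $1$. The next construction follows the idea of Stone's representation of Boolean algebras.

**Lemma 3.** *For every uniformly decidable family $(R_j)_{j\ge1}$ there is a spelling $h:\Sigma^*\to\Gamma^*$ with $|h(w)|=|w|+t(|w|)$ such that each $R_j$ is an $h$-block, computable from $j$.*

*Proof.* Put $h(w)=b_1\cdots b_{t(|w|)}\,w$, where $b_j=1$ if $w\in R_j$ and $b_j=0$ otherwise. Since $n+t(n)$ is strictly increasing, $h$ is injective, and its range is decidable. The sets $R_j$ and $h^{-1}(\Gamma^{j-1}1\Gamma^*)$ agree on all $w$ with $t(|w|)\ge j$. The remaining strings form a finite set that we can list, and we adjust the block on them. □

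All spellings constructed in this subsection come from Lemma 3, so they add only $t(|w|)$ letters to $w$.

**Theorem 4.** *Let $\mathcal H$ be a hypothesis space for an indexable class $\mathcal C$. Then $\mathcal C$ has an $h$-learner with respect to $\mathcal H$ for some spelling $h$ if and only if*

*(a) $\mathcal C$ has a set-driven learner with respect to $\mathcal H$, and*

*(b) some algorithm converts the list of any finite language of $\mathcal C$ into an $\mathcal H$-index for it.*

*Proof.* Let $M$ be an $h$-learner. Running $M$ on a finite list gives (b). For (a), let $G(S)$ be the output of $M$ on $S$ if the run halts within $|S|$ steps, not counting the teacher's work. Otherwise let $G(S)=*$.

A finite $L\in\mathcal C$ is its own locking set, since $G(L)$ is correct in both cases. For an infinite $L\in\mathcal C$, take $T$ from Lemma 2 and enlarge it within $L$ until $|T|$ exceeds the length of the run. The result is a locking set.

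Conversely, let $G$ be a set-driven learner. For a finite set $T$, put $R_T=\emptyset$ if $G(T)=*$. If $G(T)=k$, put
$$R_T=\{w\in H_k\mid G(S)=k\text{ for all }S\text{ with }T\subseteq S\subseteq T\cup H_k[|w|]\}.$$
These sets are uniformly decidable. For every $L\in\mathcal C$ they have two properties.

(P1) If $T\subseteq L\subseteq R_T$, then $G(T)$ is an index of $L$, and $R_T=L$.

(P2) If $L$ is infinite and $T\subseteq L$ contains a locking set for $L$, then $R_T=L$.

For (P1), note that $L\neq\emptyset$, so $G(T)$ is an index $k$. Let $S\subseteq L$ be a finite non-empty set containing $T$ and a locking set for $L$, and let $w$ be a longest string of $S$. Then $S\subseteq H_k[|w|]$ and $w\in R_T$, so $G(S)=k$. Hence $H_k=L$, and $L\subseteq R_T\subseteq H_k$ gives $R_T=L$. For (P2), we have $G(T)=k$ with $H_k=L$. Every set $S$ in the definition of $R_T$ then lies between $T$ and $L$, so $G(S)=k$.

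Apply Lemma 3 to the sets $R_T$. The $h$-learner runs two procedures in parallel. The first is the finiteness test, followed by the algorithm of (b). The second searches for a finite $T$ with $T\subseteq L\subseteq R_T$ and outputs $G(T)$. Any output is correct, by (b) and (P1). The first procedure halts if $L$ is finite, and by (P2) the second halts if $L$ is infinite. □

**Corollary 2.** *An indexable class of infinite languages belongs to $CorQ_h$ for some spelling $h$ if and only if it belongs to $LimTxt$.*

*Proof.* Condition (b) is vacuous, and (a) clearly implies learnability from text. That infinite languages admit set-driven learners is classical (see [16]); we check it for the given indexing.

Let $T_i$ be uniformly enumerable tell-tales, and let $T_i^n$ be the part enumerated within $n$ steps. Let $G(S)$ be the least $i\le|S|$ with $T_i^{|S|}\subseteq S\subseteq L_i$, or $*$ if there is none.

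Let $i$ be the least index of the target $L$. Choose a finite $T\subseteq L$ that contains $T_i$ and, for each $j<i$ with $L\not\subseteq L_j$, a string of $L\setminus L_j$. Enlarge $T$ within $L$ until $|T|\ge i$ and $T_j^{|T|}=T_j$ for all $j\le i$. Every other $j<i$ has $L\subsetneq L_j$, and hence $T_j\not\subseteq L$. Thus $G(S)=i$ for all finite $S$ with $T\subseteq S\subseteq L$. □

When the hypothesis space may be chosen freely, finite languages need no separate treatment. In the following proof, the first part uses the simulation of Lange and Zilles [5]. The second part also follows from [5], or from the equivalence of set-driven and conservative learning [13].

**Corollary 3.** $\bigcup_h CorQ_h^+=ConsvTxt$.

*Proof.* Given a conservative machine with hypothesis space $\mathcal H$, apply Lemma 3 to $\mathcal H$. Produce a text for the target $L$ by MQs, feed it to the machine, and output the first conjecture $k$ with $L\subseteq H_k$. Such a conjecture appears, because the machine converges to $L$. The machine never abandons it, so it is correct.

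Conversely, let $\mathcal C\in CorQ^+_h$, and take the sets $R_T$ from the proof of Theorem 4. A machine keeps its conjecture as long as it contains the set $S$ of strings seen so far. When it needs a new conjecture, it chooses $R_S$ if $S\subseteq R_S$, and $S$ otherwise.

By (P1), a conjecture that contains $L$ equals $L$. Every other conjecture is eventually abandoned. If $L$ is infinite, (P2) shows that any conjecture made after $S$ includes a locking set contains $L$. If $L$ is finite, the same holds once $S=L$. □

For regular languages, one spelling serves all classes, and its teacher is computable.

**Corollary 4.** *There is a spelling $h$ with the following property. If a finite automaton for $L_i$ is computable from $i$, then $h(\mathcal C)\in CorQ^{(A)}$ if and only if a tell-tale of $L_i$ is computable from $i$.*

*Proof.* Apply Lemma 3 to the list of all regular languages. The $h$-blocks are then, effectively, the regular languages. Inclusion of regular languages is decidable, so $h(\mathcal C)$ has property $(A)$ by Lemma 1. Given tell-tales $T_i$, the learner searches for $i$ with $T_i\subseteq L\subseteq L_i$. Conversely, by $(A)$ we can run a learner on $L_i$, and the set $T$ of Lemma 2 is a tell-tale. □

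### 4.3 The Cost of a Good Spelling

No spelling is best for all classes. Given $h$, diagonalization yields a recursive set $R$ that is not an $h$-block. Applying Lemma 3 to $R$ and all $h$-blocks gives a spelling that is strictly stronger, by Theorem 1.

The function $t$ may grow as slowly as we like, but it cannot be bounded.

**Theorem 5.** *There is a class of infinite regular languages over $\{0,1\}$, with computable tell-tales of size at most one, that is not in $CorQ_h^+$ for any spelling $h:\{0,1\}^*\to\{0,1\}^*$ with $|h(w)|\le|w|+O(1)$.*

*Proof.* For $k\ge0$, let $E_k$ be the set of strings whose length is congruent to $2^k$ modulo $2^{k+1}$. These sets are pairwise disjoint. The class consists of the complements $\overline{E_k}$ and the languages $\overline{E_k}\cup\{x\}$ with $x\in E_k$. Languages with different $k$ are incomparable, so $\emptyset$ and $\{x\}$ are the respective tell-tales.

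Suppose that the class has an $h$-learner and that $|h(w)|\le|w|+c$. By the remark after Lemma 2, the block $X$ obtained for $\overline{E_k}$ equals $\overline{E_k}$. So $E_k=h^{-1}(V_k)$ for a reverse definite set $V_k$. Replacing $V_k$ by $V_k\setminus\bigcup_{j<k}V_j$, we may assume that these sets are disjoint.

For all large $n$, the set $V_k$ contains a fixed fraction $\mu_k$ of the strings of length $n$. By disjointness, $\sum_k\mu_k\le1$. For infinitely many $n$, the set $V_k$ contains the images of all $2^n$ strings of length $n$, and therefore
$$2^n\le\mu_k\,2^{n+c+1}+O_k(1).$$
Thus $\mu_k\ge2^{-c-1}$ for every $k$, a contradiction. □

One may wish to use permutations only. A spelling $h:\Sigma^*\to\Sigma^*$ extends to a computable permutation of $(\Sigma\cup\{\#\})^*$, since its domain and its range have infinite decidable complements there. So permutations suffice in Section 4.2 when one letter is unused. Without such a letter they do not.

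**Proposition 3.** *There is an indexable class of cofinite languages over $\Sigma$, with empty tell-tales, that is not in $CorQ^+_\pi$ for any computable permutation $\pi$ of $\Sigma^*$.*

*Proof.* For $e\ge1$ and $r\in\{1,2\}$, obtain $L_{e,r}$ from $\Sigma^*$ by removing $w_{3e}$, and also $w_{3s+r}$ if machine $e$ halts after exactly $s$ steps. None of these languages properly contains another, so the empty set is a tell-tale of each.

Every $\pi(L_{e,r})$ is cofinite, so the answer $\theta$ never occurs. A $\pi$-learner would thus yield a learner with MQs. Run it on $L_{e,1}$, and let $n$ bound the indices of the queried strings. If machine $e$ halted after more than $n$ steps, the run on $L_{e,2}\ne L_{e,1}$ would be the same. Hence the halting problem would be decidable. □

Finally, spelling gives CQs the learning power of superset queries "$L\subseteq Y$?", but it cannot give them the same efficiency. For $n\ge3$ and $i\le n$, let $P_{n,i}$ be the set of binary strings of length $n$ with $0$ at position $i$. Let $\mathcal P$ consist of the languages $P_{n,i}\cup\{x\}$ with $x\in\{0,1\}^n$, which include $P_{n,i}$ itself.

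**Theorem 6.** *The class $\mathcal P$ is learnable with $O(n)$ superset queries about regular languages. For every spelling $h$, every $h$-learner for $\mathcal P$ and every $n\ge3$, some $P_{n,i}$ requires at least $(2^{n/2}-1)/n$ queries.*

*Proof.* The length $n$ is found with $n$ superset queries, and MQs are special superset queries. Given candidates $j\neq j'$ for $i$, test two strings with $0$ at position $j$ and $1$ at position $j'$. If both belong to the target, then $i\ne j'$, and otherwise $i\ne j$. Once $i$ is known, $n+1$ further queries detect the extra string, if there is one, and find it letter by letter.

Now suppose that an $h$-learner asks at most $q$ queries on each of $P_{n,1},\dots,P_{n,n}$. The blocks $X_1,\dots,X_n$ of Lemma 2 satisfy $X_i\cap\{0,1\}^n=P_{n,i}$. Together they therefore distinguish all $2^n$ strings of length $n$.

For $v\ne\theta$ we have $N(u,v)=u\Gamma^*\cap\{y\mid y\prec uv\}$. So the membership of $x$ in all the $X_i$ is determined by two pieces of data. The first is the longest queried string that is a prefix of $h(x)$, if there is one. The second is the number of strings $uv$ from the dialogues with $h(x)\prec uv$. Each takes at most $nq+1$ values, and hence $(nq+1)^2\ge2^n$. □

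## 5 Concluding Remarks

Correction queries define a family of learning models, one for each spelling, and we have characterized the inclusions among them. On classes of infinite languages, the intersection of the family is $MemQ$ and its union is $LimTxt$. On such classes, therefore, no model that is independent of spelling gives a sharper lower or upper bound on $CorQ$.

Several questions remain open. Corollary 4 describes the classes that can be spelled into $CorQ^{(A)}$ only when the languages are given by finite automata. What is the description in general? Which classes become learnable under a permutation when there is no unused letter? In view of Theorem 6, which classes have a spelling in which polynomially many corrections suffice?
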